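# Recovering the demand function from the bifurcation diagram in a dual model of congestion control with communication delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an inverse problem for the fair dual congestion control model with one link and one delay. The demand function is assumed to be twice continuously differentiable with negative derivative. For each slowly oscillating periodic solution, stable or not, the bifurcation diagram records the delay, the highest price and the lowest price. We prove that, given the gain and the capacity, this diagram determines the demand at every price. The same is true when the period is recorded in place of the delay. On compact price intervals, and under a priori bounds on the first two derivatives, the integral of the feedback depends Lipschitz continuously on the diagram. No symmetry, analyticity or smallness of amplitude is required. The proof combines a maximum principle for the time shift between two periodic solutions with an explicit estimate at the Hopf point.

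## 1. Introduction

In the dual algorithms of Kelly, Maulloo and Tan [1], a link adjusts its price according to its load, and the users answer with a rate given by their demand function. The answer arrives after a delay, which can make the price oscillate. Raina [2] analyzed the resulting Hopf bifurcation in the fair dual algorithm. Ding, Zhu, Luo and Liu [3] took the delay as the parameter and used perturbation series to express the direction, stability and period of the bifurcating solutions through derivatives of the demand.

In the logarithm of the price, the model is $\dot y(t)=-f(y(t-\tau))$ with $f$ increasing. Much is known about how $f$ shapes its periodic solutions. Balázs and Röst [4] classified the directions of all its Hopf bifurcations. Nussbaum [5] continued the first branch globally. For odd $f$, Kaplan and Yorke [6] obtained periodic solutions from a planar Hamiltonian system. For exponential $f$, van den Berg and Jaquette [7] and Jaquette [8] proved the conjectures of Wright and Jones. Mallet-Paret and Sell [9] showed that periodic orbits with a common delay have disjoint planar projections. López-Nieto [10] extended this nesting across delays and showed that every branch is parametrized by its amplitude.

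We ask the question of [3] in reverse: does the bifurcation diagram determine the demand? A complete waveform together with its delay reveals $f$ on its range at once, and time series methods exploit such relations [11]. A bifurcation diagram, however, keeps only three numbers from each solution. Inverting the perturbation series is not enough either, since that series sees only the Taylor coefficients at the equilibrium.

The closest earlier work concerns ordinary differential equations. Urabe [12] and Kamimura and Kaneya [13] recovered the force in $\ddot u+g(u)=0$ from periods and amplitudes. Kamimura [14] proved that a global inverse bifurcation problem for a Sturm–Liouville equation is well posed. These works start from the energy integral, which gives an explicit Abel-type equation. No such formula is known for the delay equation with general $f$, and we know of no earlier uniqueness theorem for it.

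We show that every $C^2$ feedback with $f(0)=0$ and $f'>0$ is determined by the maxima, minima and delays of all its slowly oscillating periodic solutions. Periods may replace delays, and a Lipschitz estimate holds under a priori bounds (Theorems 3 and 4).

The idea is that a change of $f$ acts on a periodic solution mainly through two impulses per period, one delay after the extrema. If the diagram is unchanged, a maximum principle makes the impulses small. But for a suitably chosen solution one impulse must be large. This last step is a form of the classical positivity of a Marchaud half-derivative [15] at a running maximum.

Section 2 collects properties of the periodic solutions. Section 3 bounds the impulses, and Section 4 solves the inverse problem. Sections 5 and 6 contain examples and conclusions.

## 2. Analysis of the periodic solutions

The fair dual model [2, 3] is

$$\dot p(t)=k\,p(t)\,\big(x(p(t-\tau))-c\big), \tag{1}$$

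with price $p>0$, gain $k>0$, capacity $c$ and delay $\tau>0$. We assume that $x\in C^2(0,\infty)$, that $x'<0$, and that $x(p^*)=c$ for some $p^*$. With $y=\log(p/p^*)$ and $f(y)=k(c-x(p^*e^y))$ we obtain

$$\dot y(t)=-f(y(t-\tau)),\qquad f\in\mathcal F:=\{f\in C^2(\mathbb R): f(0)=0,\ f'>0\}. \tag{2}$$

The *reflection* $y\mapsto-y$, $f(\xi)\mapsto-f(-\xi)$ preserves $\mathcal F$ and exchanges maxima and minima.

A *cycle* of $f$ is a slowly oscillating periodic solution of (2) for some $\tau>0$. This means that its zeros $s_j$, $j\in\mathbb Z$, satisfy $s_{j+1}-s_j>\tau$, that it is positive on $(s_0,s_1)$ and negative on $(s_1,s_2)$, and that it has period $P=s_2-s_0$. When taking limits, we use the same term for a feedback that is only $C^1$.

Put $v=\dot y$ and $t_j=s_j+\tau$. The zeros of $v$ are the $t_j$. So the range of the cycle is $[m,M]$, where $M=y(t_0)>0$ and $m=y(t_1)<0$. Moreover,

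$$\dot v(t)=-a(t)\,v(t-\tau),\qquad a(t)=f'(y(t-\tau))>0. \tag{3}$$

Hence $\dot v$ has no zero in $J_j=(t_{j-1}+\tau,\ t_j+\tau)$. This interval contains $t_j$ and is longer than $\tau$.

*A priori bounds.* Measure time in units of $\tau$, so that the delay is $1$ and the feedback is $\tau f$. Let $t_0=0$ and $q=s_1$. Integration and reflection give

$$|m|=\tau\int_{q-1}^{q}f(y(t))\,dt\le\tau f(M),\qquad M\le\tau|f(m)|. \tag{4}$$

In particular $\tau\max_{[m,M]}f'\ge1$.

The solution is concave on $[0,1]$. If $q\le1$, this gives $|m|\ge-y(1)\ge M(1/q-1)$ and $|v(q)|\ge M$. If $q>1$, then $y$ decreases on $[q-1,q]$, and (4) gives $|m|\le\tau f(y(q-1))=|v(q)|$.

Suppose that $1/\beta\le\tau f'\le\beta$ on $[m,M]$. Then $1/\beta\le|m|/M\le\beta$. If $q\ge2$, we have $\dot y\le-y/\beta$ on $[1,q]$, so

$$M/\beta\le|m|\le\beta\,y(q-1)\le\beta Me^{-(q-2)/\beta}.$$

Returning to the original time unit and using reflection, we get for all $j$

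$$\frac1{1+\beta}\le\frac{s_{j+1}-t_j}{\tau}\le2+2\beta\log\beta,\qquad \tau|v(s_j)|\ge\min(M,|m|). \tag{5}$$

Next let $\min(M,|m|)\le\ell$, again with time in units of $\tau$. By reflection assume $M\ge|m|$, so that $q\ge1/2$.

If $q\le3/2$, put $\xi=M/4$. Concavity gives $y\ge\xi$ on $[0,1/4]$ when $q\le1$, and on $[1/2,3/4]$ when $q>1$. By (4), $\tau f(\xi)\le4|m|\le\min(16\xi,4\ell)$.

If $q>3/2$, put $\xi=y(q-1/2)$. Then $\xi=\tau\int_{q-3/2}^{q-1}f(y)\,dt\ge\tau f(\xi)/2$, and (4) gives $\ell\ge\tau f(\xi)/2$.

The function $\min(\xi,\ell)/f(\xi)$ is bounded on $\xi>0$. So $\tau$ is bounded in both cases, and $M\le\tau|f(-\ell)|$.

*Compactness.* Let $f_n\to f_\infty$ in $C^1(K)$, where $K$ is a compact interval and $f_\infty'>0$. Consider cycles of $f_n$ with $t_0=0$ and ranges in $K$, whose delays and maxima are bounded above and away from zero. By (5) and the Arzelà–Ascoli theorem, a subsequence converges in $C^2_{\rm loc}$, together with its delays and zeros. The limit is monotone between consecutive $t_j$. By (5) its zeros are simple and more than one delay apart, so it is a cycle of $f_\infty$.

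Fourier expansion shows that the cycles of $f(\xi)=\omega\xi$ are $M\cos\omega(t-t_0)$, with $\tau=\pi/(2\omega)$. For fixed $f\in\mathcal F$, apply compactness to $y/M$. This shows that $\tau\to\tau_0:=\pi/(2f'(0))$ and $P\to4\tau_0$ as $M\to0$.

*Existence.* We use Nussbaum's theorem [5] in the following form. Let $f\in\mathcal F$ be bounded, and represent a cycle by $(\tau,\varphi)$, where $\varphi(\theta)=y(t_0+\tau\theta)$ for $-1\le\theta\le0$. Then these pairs, together with $(\tau_0,0)$, contain an unbounded connected subset of $(0,\infty)\times C[-1,0]$ through $(\tau_0,0)$.

Given any $f\in\mathcal F$ and $m_*<0<M_*$, modify $f$ outside $[m_*,M_*]$ to make it bounded. On Nussbaum's set $M=\|\varphi\|$ is unbounded, because a bound on $M$ would bound $\tau$. The function $\max(M/M_*,m/m_*)$ is continuous on this set and vanishes at $(\tau_0,0)$. It therefore takes the value $1$.

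*Two cycles with the same range.* Let $y$ and $\tilde y$ be cycles of one $C^1$ feedback with $f'>0$, with the same range. Let $\phi$ be the increasing homeomorphism with $\tilde y\circ\phi=y$ and $\phi(t_j)=\tilde t_j$. It is $C^2$ away from the $t_j$, and $\phi(s_j)=\tilde s_j$. The time shift $r(t)=\phi(t)-t$ satisfies $r(t+P)=r(t)+\tilde P-P$. We claim that

$$r(t)-r(t-\tau)\le\tilde\tau-\tau\quad\text{if $t$ is some $t_j$ or a local maximum point of $r$.} \tag{6}$$

At $t_j$ there is equality. Otherwise, by reflection, let $t\in(t_0,t_1)$, where $y$ decreases. Put $\theta_1=\phi(t)-\tilde\tau$ and $\theta_2=\phi(t-\tau)$. Both lie in $(\tilde s_0,\tilde s_1)$, and (6) says that $\theta_1\le\theta_2$.

From $\phi'(t)=1$ and (2) we get $\tilde y(\theta_1)=y(t-\tau)=\tilde y(\theta_2)$. From $\phi''(t)\le0$ we get $\ddot y(t)\ge\ddot{\tilde y}(\phi(t))$, so (3) gives $\dot y(t-\tau)\le\dot{\tilde y}(\theta_1)$. If $\theta_1>\theta_2$, then $\theta_2<\tilde t_0<\theta_1$, and so $\dot y(t-\tau)>0>\dot{\tilde y}(\theta_1)$. This contradiction proves (6).

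If $P=\tilde P$, then (6) at a global maximum gives $\tilde\tau\ge\tau$. Exchanging the cycles gives $\tilde\tau=\tau$.

Now let $\tilde\tau=\tau$ and, by symmetry, $\tilde P\ge P$. Then $r$ attains its supremum over $(-\infty,t_0]$ at some $t_*$. By (6) it also does so at $t_*-i\tau$ for all integers $i\ge0$. The function $w(t)=\tilde y(t+r(t_*))-y(t)$ vanishes at these points and satisfies $|\dot w(t)|\le C|w(t-\tau)|$. Gronwall's inequality for $\theta\mapsto\sup_{i\ge0}|w(t_*-i\tau+\theta)|$ gives $w\equiv0$.

We have obtained the following facts. The last one is essentially a case of the nesting results in [9, 10].

**Theorem 1.** Let $f\in\mathcal F$.

(1) For each $\ell>0$, the cycles with $\min(M,|m|)\le\ell$ have delays bounded above and away from zero. Their ranges lie in $(-L,L)$ for some $L=L(f,\ell)>\ell$, and one can take $L=O(\ell)$ as $\ell\to0$.

(2) As $M\to0$, we have $\tau\to\pi/(2f'(0))$ and $P\to2\pi/f'(0)$.

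(3) Every compact interval with $0$ in its interior contains the range of a cycle that reaches one of its endpoints.

(4) Two cycles with the same range, and with the same delay or the same period, have equal delays and differ by a time shift. Here $C^1$ regularity of $f$ suffices.

## 3. Demand induced variation of the periodic solutions

*The linearized equation with impulses.* Fix a cycle of a $C^1$ feedback with $f'>0$. Let $U$ be Lipschitz on each $J_j$, with arbitrary jumps at the points $t_j+\tau$. Suppose that, for constants $\Lambda$ and $\Delta$ with $\Lambda\Delta=0$,

$$\begin{gathered}\dot U(t)=-a(t)U(t-\tau)-\Lambda\dot v(t)\quad\text{a.e. on each }J_j,\\ U(t_j)=0,\qquad U(t+P)=U(t)+\Delta\,v(t).\end{gathered} \tag{7}$$

We show that $\Lambda=\Delta=0$ and that $U$ is a constant multiple of $v$.

The quotient $r=U/v$ is locally bounded, since the zeros of $v$ are simple. It satisfies $r(t+P)=r(t)+\Delta$. By (3), integration from $t_j$ gives

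$$r(t)=\frac{\int_{t_j}^{t}r(s-\tau)\,\dot v(s)\,ds}{\int_{t_j}^{t}\dot v(s)\,ds}-\Lambda,\qquad t\in J_j\setminus\{t_j\}. \tag{8}$$

The fraction is a mean with positive weights, because $\dot v$ has no zero in $J_j$. If $\Delta=0$, then $r$ is bounded, and taking the supremum and the infimum in (8) gives $\Lambda=0$. Thus $\Lambda=0$ in every case.

The function $r$ has one-sided limits everywhere, with $r(t_j\pm)=r(s_j\pm)$ by (8). We say that a value is *attained* at $t$ if it equals one of $r(t\pm)$. Replacing $U$ by $-U$ if necessary, assume $\Delta\ge0$. Then $\kappa=\sup_{t<t_0+\tau}r$ is attained at some point $t$, as a limit from within some $J_j$ with $j\le0$.

If $t\ne t_j$, then (8) forces $r=\kappa$ almost everywhere between $s_j$ and $t-\tau$. So $\kappa$ is attained at $s_j$ and at $t-\tau$, and this is also true if $t=t_j$. By induction, $\kappa$ is attained at $t-i\tau$ for all $i\ge0$. This excludes $\Delta>0$, so $r$ is periodic.

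The points $t-i\tau$ meet every $J_j$ with $j$ sufficiently negative. By periodicity, $\sup r$ is therefore attained at $s_1$. The same holds for $\inf r$.

Suppose these two values differ. Then $r$ jumps at $s_1$, which requires $s_1=t_0+\tau$, and $r(s_1-)$ is one of the two extreme values. Formula (8) shows in turn that $r$ equals this value on $(s_0,t_0)$, on $(t_0,s_1)$ and on $(s_1,t_1)$. So there is no jump at $s_1$, a contradiction. Hence $r$ is constant.

*Two nearby feedbacks.* Put $d=\pi/2$. For the rest of this section we consider sequences with the following properties.

- **(A1)** On a compact interval $K$, the functions $f_n,g_n\in\mathcal F$ are bounded in $C^2$, and their derivatives have a common positive lower bound.
- **(A2)** $y_n$ is a cycle of $f_n$ with delay $d$, period $P_n$ and maximum $1$ at $t_0=0$. $\tilde y_n$ is a cycle of $g_n$ with delay $d+\Lambda_n$ and period $P_n-\Delta_n$. Both ranges lie in $K$.
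- **(A3)** $H_n(\xi)=\int_0^\xi(f_n-g_n)$ satisfies $|H_n(\xi)|\le\varepsilon_n\xi^2$ on $[m_n,1]$, where $0<\varepsilon_n\to0$.
- **(A4)** $|\tilde M_n-1|+|\tilde m_n-m_n|+\min(|\Lambda_n|,|\Delta_n|)=o(\varepsilon_n)$.

We pass to subsequences freely. Thus $f_n$ and $g_n$ converge in $C^1(K)$, and $y_n$ converges to a cycle $y_\infty$. The delays of $\tilde y_n$ are bounded below by (4). They are bounded above by (A4), since a delay is less than half the period. So $\tilde y_n$ also converges to a cycle.

By (A4), the two limit cycles have the same range and the same delay or period. By (A3), the two limit feedbacks agree on that range. Theorem 1(4) now gives $\Lambda_n,\Delta_n\to0$ and, after a time shift, $\tilde y_n\to y_\infty$. A further shift of size $o(1)$ arranges $\tilde y_n(d/2)=y_n(d/2)$.

We now omit $n$. The symbols $v,s_j,t_j,J_j$ refer to $y_n$, and all estimates are uniform on bounded time intervals. Put $w=\tilde y-y$ and $\sigma=H'(y)$, both of which tend to zero. Subtracting the two equations gives

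$$\dot w(t)=-b(t)\,w(t-d)+\sigma(t-d)-\Lambda\,(\dot v_\infty(t)+o(1)), \tag{9}$$

where $b(t)=\int_0^1g'(y(t-d)+\theta w(t-d))\,d\theta$. The coefficient $b$ is bounded in $C^1$ and converges to the coefficient $a$ of $y_\infty$.

*Separation of the impulses.* Define

$$\mu_j=\int_{s_j}^{s_{j+1}}\sigma(s)\,ds,\qquad D(t)=\int_{s_j}^{t}(t-s)\,\sigma(s)\,ds\quad(t_{j-1}<t<t_j). \tag{10}$$

The function $D$ has period $P$. We write $D'$ for its derivative between the points $t_j$, where $D''=\sigma$. At $t_j$, the function $D'$ jumps by $-\mu_j$, and $D$ jumps by $\nu_j=\int_{s_j}^{s_{j+1}}(s-t_j)\sigma(s)\,ds$. At a jump, either one-sided value may be used below.

Since $\sigma v=\frac{d}{dt}H(y)$ and $H(0)=0$, integration by parts gives

$$D(t)=-\int_{s_j}^{t}H(y(s))\,\frac{\partial}{\partial s}\frac{t-s}{v(s)}\,ds. \tag{11}$$

Let $t_i$ be the one of $t_{j-1},t_j$ that lies on the same side of $s_j$ as $t$, and write

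$$\frac{t-s}{v(s)}=\frac{t-s}{t_i-s}\cdot\frac{t_i-s}{v(s)}. \tag{12}$$

For $s$ between $s_j$ and $t$, the first factor is monotone with values in $[0,1]$. The second is bounded in $C^1$, because $v$ is bounded in $C^2$ and the zeros of $v_\infty$ are simple. So the total variation of (12) is bounded uniformly in $t$ and $n$. We obtain

$$D=O(\varepsilon),\qquad D'=o(\sqrt\varepsilon),\qquad D'(-d/2)=O(\varepsilon). \tag{13}$$

The first bound follows from (11) and (A3). The second follows from $\|D'\|_\infty^2\le C\|D\|_\infty(\|D\|_\infty+\|\sigma\|_\infty)$. The third follows by integrating $\int_{s_0}^{-d/2}\sigma$ by parts, since $v$ is bounded away from zero on that interval.

Now put $u(t)=w(t)-D'(t-d)$. This function jumps by $\mu_j$ at $t_j+d$. On each $J_j$,

$$\dot u(t)=-b(t)\,u(t-d)-b(t)\,D'(t-2d)-\Lambda\,(\dot v_\infty(t)+o(1)). \tag{14}$$

By (13) and integration by parts, the middle term has a primitive of size $O(\varepsilon)$. Also,

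$$u(t+P)-u(t)=\tilde y(t+\Delta)-\tilde y(t)=\Delta\,(v_\infty(t)+o(1)),\qquad u(d/2)=O(\varepsilon). \tag{15}$$

Let $N=\sup_{[0,P]}|u|+|\Lambda|+|\Delta|$. Then $N\to0$, $u=O(N)$ and $\mu_j=O(N)$.

By (13), $\tilde y(s_j)=w(s_j)=O(N)+o(\sqrt\varepsilon)$. The zeros of $y_\infty$ are simple, so the same bound holds for $\tilde s_j-s_j$, and hence for $\tilde t_j-t_j=\tilde s_j-s_j+\Lambda$. Since $D'(s_j)=0$ and $\tilde t_j$ is a critical point of $\tilde y$, condition (A4) gives

$$u(t_j)=w(t_j)=\tilde y(\tilde t_j)-y(t_j)+O(|\tilde t_j-t_j|^2)=o(\varepsilon)+O(N^2). \tag{16}$$

Suppose that $\varepsilon/N\to0$ along a subsequence. By (14), on each $J_j$ the function $u/N$ is uniformly Lipschitz up to a uniform error $o(1)$. By (14)–(16), a subsequence of $(u,\Lambda,\Delta)/N$ converges to a solution of (7) for $y_\infty$, with $U(d/2)=0$. One of its two constants vanishes by (A4).

By the first part of this section, both constants vanish and $U$ is a multiple of $v_\infty$. Since $v_\infty(d/2)\ne0$, we get $U=0$. This contradicts the definition of $N$. Therefore

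$$N=O(\varepsilon),\qquad \mu_j=O(\varepsilon),\qquad u(t_j)=o(\varepsilon). \tag{17}$$

*The constant at the Hopf point.* Assume in addition that $f_n'',g_n''\to0$ uniformly on $K$. The limit feedback is then linear, with slope $1$ because $d=\pi/2$. Thus $y_\infty=\cos t$ and $t_j\to j\pi$. Moreover $v\to-\sin t$ in $C^2$ and $b\to1$ in $C^1$.

Extend $H/\varepsilon$ by zero outside $[m,1]$, and let $G$ be a weak-* limit in $L^\infty$. Changing variables away from the extrema shows that $H(y(s))/\varepsilon$ converges weak-* to $G(\cos s)$. By (11), $D/\varepsilon$ converges boundedly and pointwise outside $\pi\mathbb Z$ to an even function $E$ of period $2\pi$. In the same way,

$$\frac{\nu_j}{\varepsilon}\to\pm\int_{-\pi/2}^{\pi/2}G\big((-1)^j\cos s\big)\Big(\frac{s}{\sin s}\Big)'ds=0,$$

because the integrand is odd.

To bound $D$, translate $t_i$ to $0$ in (12). The second factor then converges in $C^1$ to $\pm s/\sin s$. Hence (12) differs from $\pm(s-t)/\sin s$ by $o(1)$ in total variation, uniformly in $t$. For $0\le t<s<\pi$ the function $(s-t)/\sin s$ increases in $s$, and

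$$\int_t^{\pi/2}\cos^2s\,\frac{\partial}{\partial s}\frac{s-t}{\sin s}\,ds=\pi-2t-2\cos t.$$

Let $E^*$ be the function of period $\pi$ that equals $\pi-2|t|-2\cos t$ for $|t|\le\pi/2$. From (A3) and (11) we get

$$|E|\le E^*,\qquad \sup|D|\le(\pi-2+o(1))\,\varepsilon. \tag{18}$$

Consider $z(t)=(u(t)+D(t-2d))/\varepsilon$, which is bounded by (17). When (14) is rewritten for $z$, the term in $D'$ becomes $(1-b)D'(t-2d)/\varepsilon$. Its primitive is $o(1)$, and so are the new jumps $\nu_j/\varepsilon$. As before, a subsequence of $z$ converges to a piecewise Lipschitz function $Z$, uniformly near $0$ and $\pi$.

Denote the limits of $\mu_j/\varepsilon$, $\Lambda/\varepsilon$ and $\Delta/\varepsilon$ by bars. In the sense of distributions,

$$\dot Z(t)+Z(t-d)=\Phi(t-d)+\bar\Lambda\cos t,\qquad Z(t+2\pi)=Z(t)-\bar\Delta\sin t. \tag{19}$$

Here $\Phi$ is the sum of $E(t-\pi)$ and point masses $\bar\mu_j$ at $j\pi$. It is an even measure of period $2\pi$. By (17) and (18), $|Z(0)|\le\pi-2$ and $|Z(\pi)|\le\pi-2$.

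The operator on the left of (19) annihilates the first harmonics and sends $t\sin t$ to $\sin t+\frac\pi2\cos t$. Apply it to the periodic function $Z+\bar\Delta\,t\sin t/(2\pi)$. The first harmonic of $\Phi(t-d)$ is a multiple of $\sin t$, so the coefficient of $\cos t$ gives $\bar\Lambda+\bar\Delta/4=0$. Since $\bar\Lambda\bar\Delta=0$, both vanish. The coefficient of $\sin t$ then gives $\int\Phi\cos t=0$. Integrals without limits are over $\mathbb R/2\pi\mathbb Z$.

For even $h$, the Fourier coefficients satisfy $\hat Z_h=\hat\Phi_h/(1+(-1)^{h/2}\,\mathrm ih)$ and $\hat\Phi_{-h}=\hat\Phi_h$. The function $Z$ has bounded variation and is continuous at $0$ and $\pi$. Therefore

$$Z(0)+Z(\pi)=2\sum_{h\text{ even}}\frac{\hat\Phi_h}{1+h^2}=\frac{1}{2\tanh(\pi/2)}\int\Phi\chi,$$

where $\chi(t)=\cosh(\pi/2-|t|)/\cosh(\pi/2)$ for $|t|\le\pi$. The function $\chi+\cos t$ equals $2$ at $0$ and vanishes at $\pi$. Combining the two identities thus eliminates $\bar\mu_1$:

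$$2\bar\mu_0=2\tanh(\pi/2)\,\big(Z(0)+Z(\pi)\big)-\int E(t-\pi)\,(\chi(t)+\cos t)\,dt.$$

The first term is at most $4(\pi-2)$ in absolute value. Both $E^*$ and $\chi$ have period $\pi$, and $|\chi+\cos t|+|\chi-\cos t|\le2$. So the integral is at most $2\int_{-\pi/2}^{\pi/2}E^*\,dt=\pi^2-8$ in absolute value.

These arguments apply to every subsequence, and we arrive at the following result.

**Theorem 2.** Under (A1)–(A4), the impulse $\mu_0$ defined in (10) is $O(\varepsilon_n)$. If also $f_n'',g_n''\to0$ uniformly on $K$, then

$$\limsup_{n\to\infty}\frac{|\mu_0|}{\varepsilon_n}\le2\pi+\frac{\pi^2}2-8<3.22.$$

## 4. Uniqueness and stability of the demand function

Fix $f\in\mathcal F$, $\ell>0$ and $B\ge1$, and take $L$ from Theorem 1(1). We consider $g\in\mathcal F$ with

$$1/B\le g'\le B,\qquad |g''|\le B\qquad\text{on }[-2L,2L]. \tag{20}$$

We say that $g$ *matches $f$ with error* $\delta\ge0$ if, for every cycle of $f$ with range in $[-L,L]$, some cycle of $g$ satisfies

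$$\Big|\frac{\tilde M}{M}-1\Big|+\Big|\frac{\tilde m}{m}-1\Big|+\min\Big(\Big|\frac{\tilde\tau}{\tau}-1\Big|,\ \Big|\frac{\tilde P}{P}-1\Big|\Big)\le\delta. \tag{21}$$

Our aim is to bound the continuous function

$$\Psi(\xi)=\frac1{\xi^2}\Big|\int_0^\xi(f-g)\Big|,\qquad \Psi(0)=\tfrac12|f'(0)-g'(0)|,$$

by $C\delta$ on $[-\ell,\ell]$, with $C$ independent of $g$ and $\delta$. By Theorem 1(3), $f$ has arbitrarily small cycles. Applying Theorem 1(2) to them and to the matching cycles of $g$ gives $\Psi(0)\le B\delta/2$.

Suppose that no such $C$ exists. Then there are $g_n$ and $\delta_n$ with $\rho_n:=\max_{[-\ell,\ell]}\Psi_n>n\delta_n$. By (20), the $\rho_n$ are bounded.

*Choice of a cycle.* For $\eta>\Psi_n(0)$, let $I_n(\eta)$ be the closure of the component of $0$ in $\{|\xi|<L:\Psi_n(\xi)<\eta\}$. Choose integers $i_n\to\infty$ with $2^{i_n}\le n^{1/4}$, and consider the levels $2^{-i}\rho_n/\sqrt n$ for $0\le i\le i_n$. They tend to zero and exceed $n^{1/4}\delta_n$. In particular, they exceed $\Psi_n(0)$ for large $n$.

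The corresponding intervals are nested and have length at most $2L$. So one of these levels, $\eta_n$, satisfies

$$|I_n(\eta_n)|-|I_n(\eta_n/2)|\le2L/i_n\to0,\qquad \delta_n=o(\eta_n). \tag{22}$$

By Theorem 1(3), some cycle of $f$ has its range $[m_n,M_n]$ in $I_n(\eta_n)$ and reaches an endpoint. Since $\eta_n\le\rho_n$, at least one endpoint of $I_n(\eta_n)$ lies in $[-\ell,\ell]$. Thus $\min(M_n,|m_n|)\le\ell$, and the range lies in $(-L,L)$. It follows that $\Psi_n=\eta_n$ at the endpoint that is reached. After passing to a subsequence and reflecting if necessary, we may assume that this endpoint is $M_n$.

Take a cycle of $g_n$ satisfying (21). Divide both cycles by $M_n$, and measure time in units of $\tau_n/d$, where $\tau_n$ is the delay of the cycle of $f$. The feedbacks become

$$\frac{\tau_n}{dM_n}f(M_n\xi)\qquad\text{and}\qquad\frac{\tau_n}{dM_n}g_n(M_n\xi). \tag{23}$$

By Theorem 1(1) and (4), we may assume that $\tau_n$ and $|m_n|/M_n$ have positive finite limits. Call the second limit $\gamma$. For large $n$, conditions (A1)–(A4) then hold with $K=[-3\gamma/2,3/2]$ and $\varepsilon_n=\tau_n\eta_n/d$. In addition, $|H_n(1)|=\varepsilon_n$.

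*A lower bound for the impulse.* We return to the notation of Section 3 and put $\Gamma(\xi)=\xi^2-H(\xi)/H(1)$. Then $0\le\Gamma(\xi)\le2\xi^2$ on $[0,1]$, and $\Gamma(0)=\Gamma(1)=0$. Integrating by parts on both sides of $t_0=0$ gives

$$\frac{\mu_0}{H(1)}=2\int_{s_0}^{s_1}y\,dt+\int_{s_0}^{s_1}\Gamma(y)\,\frac{-\dot v}{v^2}\,dt. \tag{24}$$

There is no boundary term at $0$, since $\Gamma(y(t))=O(t^2)$ for each fixed $n$. The last integrand is nonnegative on $J_0\cap[s_0,s_1]$ and uniformly bounded on $[s_0,s_1]\setminus J_0$. Along a subsequence, one of two cases occurs.

*Case 1: $M_n$ stays away from zero.* By (22), $\Gamma(\xi)\ge\xi^2/2$ on $[0,1-o(1)]$. The function $y_\infty^2|\dot v_\infty|/v_\infty^2$ behaves like a positive multiple of $t^{-2}$ near $0$. By Fatou's lemma, (24) tends to infinity. This contradicts the first part of Theorem 2.

*Case 2: $M_n\to0$.* The second derivatives of the functions (23) tend to zero, so $y_\infty=\cos t$. The length of $[s_0,s_1]\setminus J_0$ also tends to zero. Hence (24) gives

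$$\liminf_{n\to\infty}\frac{|\mu_0|}{\varepsilon_n}\ge2\int_{-\pi/2}^{\pi/2}\cos t\,dt=4.$$

This contradicts the second part of Theorem 2.

So $\Psi\le C\delta$ on $[-\ell,\ell]$. Interpolating between this bound and the bound on $(f-g)''$ also controls $f-g$ itself. We have proved the main result.

**Theorem 3.** Let $f\in\mathcal F$, $\ell>0$ and $B\ge1$, and let $L$ be as in Theorem 1(1). There is a constant $C$ with the following property. If $g\in\mathcal F$ satisfies (20) and matches $f$ with error $\delta$, then for $|\xi|\le\ell$

$$\Big|\int_0^\xi\big(f(s)-g(s)\big)\,ds\Big|\le C\,\delta\,\xi^2,\qquad |f(\xi)-g(\xi)|\le C\,\delta^{2/3}.$$

Any given $g\in\mathcal F$ satisfies (20) for some $B$. So exact matching of all cycles gives $f=g$ on $\mathbb R$.

To return to prices, define the *bifurcation diagram* of (1) as the set of triples $(\tau,\max p,\min p)$ of all its cycles. Define the *period diagram* as the set of triples $(P,\max p,\min p)$. Every price range contains the equilibrium, and the ranges of small cycles shrink to it. Hence, if one system's diagram is contained in another's, the two systems have the same $p^*$, and Theorem 3 applies with $\delta=0$.

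**Theorem 4.** Consider two systems (1), with data $(k,c,x)$ and $(\tilde k,\tilde c,\tilde x)$. Assume that each has a positive equilibrium and a $C^2$ demand function with negative derivative. Suppose that the bifurcation diagram of the first is contained in that of the second, or that the same holds for their period diagrams. Then

$$k\,(x(p)-c)=\tilde k\,(\tilde x(p)-\tilde c)\qquad\text{for all }p>0.$$

In particular, $x=\tilde x$ if the gains and the capacities agree.

## 5. Examples

*Proportional fairness.* The example in [3] has $x(p)=1/p$, $c=50$ and $k=0.01$. Here $f(y)=(1-e^{-y})/2$, and $-y$ solves Wright's equation in logarithmic form. By [7, 8], there is exactly one cycle for each $\tau>\pi$ and none for $\tau\le\pi$. The diagram thus consists of two functions of the delay, the highest and the lowest price. By Theorem 4, no other $C^2$ demand with negative derivative produces these two functions at this gain and capacity.

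Now add to $f$ a small smooth function with compact support that is flat at $0$ but does not vanish identically near $0$. Every coefficient of the Poincaré–Lindstedt series stays the same. Nevertheless, Theorem 3 with $\ell\to0$ shows that the diagram changes in every neighborhood of the Hopf point.

*Symmetric diagrams.* Suppose that every cycle of $f\in\mathcal F$ has $m=-M$. Then $f$ and its reflection have the same diagram, so $f$ is odd. In terms of prices, if $\max p\cdot\min p=(p^*)^2$ on every cycle, then

$$x(p)+x\big((p^*)^2/p\big)=2c\qquad\text{for all }p>0.$$

This is a converse to the symmetry of the Kaplan–Yorke solutions [6].

*Data that do not suffice.* Reflection preserves $\tau$, $P$ and $M-m$. Replacing $f(\xi)$ by $f(\lambda\xi)/\lambda$, with $\lambda>0$, preserves $\tau$, $P$ and $m/M$. So the two extrema cannot be replaced by their difference or their ratio, even if both times are recorded. Replacing $f$ by $\lambda f$ preserves $M$, $m$ and $P/\tau$, so the time cannot be omitted either.

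## 6. Conclusions

For $C^2$ demand with negative derivative, the bifurcation diagram of the fair dual model determines the whole feedback $k(x-c)$. Periods serve as well as delays, so only three features of each price oscillation are needed. The results hold for every equation $\dot y(t)=-f(y(t-\tau))$ with $f\in\mathcal F$.

Our constant $C$ comes from compactness, and the proof gives no reconstruction algorithm. The data include unstable cycles whenever these exist. We leave open which curves occur as diagrams, and how much of the demand is determined by the stable cycles alone.
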